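# A Short Convergence Proof for a Predictor–Corrector Method for General Regularized Nonconvex Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Ansari and Balooee on the convergence of their predictor–corrector method. The setting is finite dimensional, with a continuous operator $T$, a homeomorphism $g$, a solvable problem, bounded values of $T$ along the iterates, and their step size bound. Their partially relaxed monotonicity condition is assumed at every solution. The proof treats the three stages of the method as one recursion and rests on one estimate. Two examples show that the theorem is false if $g$ is only a continuous bijection, or if the condition is assumed at only one solution.

**Keywords** Regularized nonconvex variational inequalities · Predictor–corrector method · Prox-regularity · Fejér monotonicity

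## 1 Introduction

The auxiliary principle replaces a variational inequality by a sequence of easier ones. On convex sets, the resulting methods have been analyzed under cocoercivity and under partially relaxed monotonicity; see [1–3]. Noor [4] proposed a three-stage method of this kind on uniformly prox-regular sets. Ansari and Balooee [5] identified errors in that work, reformulated the problem, and gave a convergence theorem for a modified method [5, Theorem 4.1]. They later treated set-valued mixed problems in [6].

The proof in [5] establishes an estimate for each of the three stages, chains the estimates, sums a series, and follows three subsequences to a common limit. Here we work with a single sequence and a single estimate, and no series is needed. The underlying principle is still Fejér monotonicity, which is classical [7, Chap. 5] and is also the principle of [5]. Our proof is a simplification within that approach, and it quotes no lemma or convergence theorem.

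The statement in [5] leaves open what "invertible" means for $g$, and at which solutions the monotonicity condition is imposed. Its proof uses the continuity of $g^{-1}$, and applies the condition at a solution that is not known in advance. We therefore take $g$ to be a homeomorphism and impose the condition at every solution. Section 3 shows that the weaker reading of either hypothesis makes the statement false. The convergence proof is in Sect. 4 and does not depend on these examples.

## 2 Preliminaries and Basic Facts

Let $\mathcal H$ be a real Hilbert space and let $K\subseteq\mathcal H$ be nonempty and closed.

**Definition 2.1** [8, 9] A vector $\xi$ is a *proximal normal* to $K$ at $x\in K$ iff, for some $c\ge0$,
$$\langle \xi,y-x\rangle\le c\|y-x\|^2,\quad\forall y\in K.$$
For $r\in\,]0,+\infty]$, the set $K$ is *uniformly $r$-prox-regular* iff one may always take $c=\|\xi\|/(2r)$. Such a set is denoted by $K_r$.

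We call $\tau$ a *tangent* at $x$ iff it is the initial velocity of a curve in $K$ starting at $x$. Letting $y$ tend to $x$ along the curve gives $\langle\xi,\tau\rangle\le0$ for every proximal normal $\xi$ at $x$.

**Definition 2.2** [5] Let $T:K_r\to\mathcal H$, $g:K_r\to K_r$, $\alpha>0$ and $\mu\ge0$. The operator $T$ is *partially $(\alpha,\mu)$-relaxed $g$-monotone* iff, for all $u,v,w\in K_r$,
$$\langle Tu-Tv,g(w)-g(v)\rangle\ge-\alpha\|g(u)-g(w)\|^2+\mu\|g(w)-g(v)\|^2 .$$

Example 3.2 uses Kirszbraun's theorem [10]: a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant.

## 3 Formulations and Basic Comments

The problem studied in [5] asks for $u\in K_r$ such that
$$\langle Tu,g(v)-g(u)\rangle+\frac{\|Tu\|}{2r}\|g(v)-g(u)\|^2\ge0,\quad\forall v\in K_r. \tag{1}$$

**Algorithm 3.1** [5, Algorithm 4.1] Fix $\rho>0$ and $u_0\in K_r$. For $n\ge0$, choose $w_n,y_n,u_{n+1}\in K_r$ so that each of the pairs $(a,b)=(u_n,w_n),(w_n,y_n),(y_n,u_{n+1})$ satisfies
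$$\langle\rho Ta+g(b)-g(a),g(v)-g(b)\rangle+\frac{\rho\|Ta\|}{2r}\|g(v)-g(b)\|^2\ge0,\quad\forall v\in K_r. \tag{2}$$

We list the iterates $u_0,w_0,y_0,u_1,\dots$ as $z_0,z_1,z_2,z_3,\dots$ and call $\{z_k\}$ a *run*. Thus a run is a sequence in which every pair $(z_k,z_{k+1})$ satisfies (2). As in [5], the run is given and
$$M:=\sup_k\|Tz_k\|$$
is assumed finite. For a solution $u$ of (1), the monotonicity condition of [5] reads
$$T\text{ is partially }\Big(\alpha,\frac{\|Tu\|+M}{2r}\Big)\text{-relaxed }g\text{-monotone}. \tag{$C_u$}$$

Theorem 4.1 of [5] asserts that $\{u_n\}$ converges to a solution when $\mathcal H$ is finite dimensional, $T$ and $g$ are continuous, $g$ is invertible, (1) is solvable, $0<\rho<1/(2\alpha)$, and this condition holds.

The first example shows that the inverse of $g$ must be continuous, even when $(C_u)$ holds at every solution.

**Example 3.1** In $\mathbb C\times\mathbb R$, let $K$ be the union of the segment $J=\{0\}\times[-1,1]$ and the spirals
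$$\Sigma_j=\{(e^{(1+i)s},j):s\ge0\},\quad j=1,2,\dots.$$
There is $C\ge2$ such that, for all $x,y\in K$, some tangent $\tau$ at $x$ satisfies $\|y-x-\tau\|\le C\|y-x\|^2$. Indeed, if $x,y\in J$, take $\tau=y-x$. If $x=(\zeta,j)$ and $y=(\zeta e^{(1+i)\theta},j)$ lie on one spiral and $|\theta|\le1$, take $\tau=((1+i)\theta\zeta,0)$ and use Taylor's formula and $|\zeta|\ge1$. In all other cases $\|y-x\|\ge1/2$, and $\tau=0$ works. Hence $K$ is uniformly $r$-prox-regular with $r=1/(2C)$.

Define a continuous bijection $g:K\to K$ by
$$g(0,t)=\big(0,\tfrac{t+1}2\big),\qquad g(e^{(1+i)s},1)=(0,-e^{-s}),\qquad g(\zeta,j+1)=(\zeta,j)\quad\text{on }\Sigma_{j+1}.$$
Let $A(\zeta,t)=((1-2i)\zeta,t)$ and $T=A\circ g$. Since $\langle Ax,x\rangle=\|x\|^2$ and $\|A\|^2=5$,
$$\langle A(x-y),z-y\rangle=\|z-y\|^2+\langle A(x-z),z-y\rangle\ge\tfrac12\|z-y\|^2-\tfrac52\|x-z\|^2 .$$
So $T$ is partially $(\frac52,\frac12)$-relaxed $g$-monotone.

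Every nonzero $x\in K$ has a tangent $\tau$ with $\langle Ax,\tau\rangle<0$: take $-x$ on $J$, and $((1+i)\zeta,0)$ on a spiral. Thus the only solution of (1) is $u=g^{-1}(0)$, and $Tu=0$.

For $0<\rho<1/5$, the points $z_k=g^{-1}(0,-r(1-\rho)^k)$ form a run, because $\rho Tz_k+g(z_{k+1})-g(z_k)=0$. Here $M=r$, so $(C_u)$ holds with $\alpha=5/2$. However, $z_k$ goes to infinity along $\Sigma_1$.

The second example shows that $(C_u)$ at one solution is not enough, even when $g$ is the identity. The idea of spiralling onto a circle comes from the "Mexican hat" examples for gradient methods [11, 12]. For a different algorithm, Tao [13] also realizes a prescribed nonconvergent orbit by an extension theorem.

**Example 3.2** We work on the unit sphere $S\subset\mathbb R^4$, with $r=1$, $g=I$ and $p=(1,0,0,0)$. Put
$$\gamma(t)=\big(h(t),\,1/t,\,R(t)\cos t,\,R(t)\sin t\big),\qquad h(t)=\tfrac12-5e^{-t},\qquad R=\sqrt{1-h^2-t^{-2}},$$
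and let $\Gamma$ be the closure of $\{\gamma(t):t\ge t_0\}$. Below, $\rho\in\,]0,\frac14]$, and $C$ denotes constants independent of $\rho$ and of large $t_0$. We fix $t_0$, independently of $\rho$, large enough for the estimates that follow. In particular, $\frac14\le h\le\frac12$, $\frac12\le\|\gamma'\|\le1$ and $\|\gamma''\|\le C$.

For $s,t\ge t_0$, write $m=\min\{s,t\}$ and $\ell=\min\{1,|s-t|\}$. The last two coordinates when $|s-t|\le1$, and the second coordinate otherwise, give
$$\|\gamma(s)-\gamma(t)\|\ge \ell/(Cm^2). \tag{3}$$

*The set.* Let $\nu=p-h\gamma-h'\gamma'/\|\gamma'\|^2$ be the component of $p$ orthogonal to $\gamma$ and $\gamma'$. Define
$$K=\{z\in S:\langle\nu(t),z\rangle\ge0\ \text{ for all }t\ge t_0\}.$$
Then $p\in K$. Moreover,
$$\langle\nu(t),\gamma(s)\rangle=\tfrac12h(t)\|\gamma(s)-\gamma(t)\|^2+E(s),\qquad E(s)=h(s)-h(t)-h'(t)\frac{\langle\gamma'(t),\gamma(s)\rangle}{\|\gamma'(t)\|^2}.$$
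We have $E(t)=E'(t)=0$, and $|E|,|E''|\le Ce^{-m}$ between $s$ and $t$. Hence $|E(s)|\le Ce^{-m}\ell^2$, and (3) shows that $\Gamma\subset K$.

For $x,z\in K$, the curve $(x+sz)/\|x+sz\|$, with $s\ge0$ small, lies in $K$ and yields the tangent $z-\langle x,z\rangle x$. A proximal normal $\xi$ at $x$ therefore satisfies
$$\langle\xi,z-x\rangle\le(\langle x,z\rangle-1)\langle\xi,x\rangle\le\tfrac12\|\xi\|\|z-x\|^2.$$
So $K$ is uniformly $1$-prox-regular. Also, $\langle\nu,z-\gamma\rangle\ge0$ gives
$$\langle p,z-\gamma\rangle\ge-\tfrac14\|z-\gamma\|^2-10e^{-t}\|z-\gamma\|,\quad\forall z\in K. \tag{4}$$

*The operator.* Put
$$t^+=t+\rho e^{-t},\qquad\delta=\frac{\gamma(t)-\gamma(t^+)}\rho,\qquad\sigma(\gamma(t))=(1-2\rho)\delta-\|\delta\|^2\gamma(t^+).$$
We have $\|\delta\|\le e^{-t}$, $\langle\delta,\gamma\rangle\ge0$ and $-\langle\delta,p\rangle=(h(t^+)-h(t))/\rho\ge4e^{-2t}$. Since $\langle\gamma(t^+),\gamma-p\rangle\le1$, it follows that
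$$\|\sigma(\gamma)\|\le2e^{-t},\qquad\langle\sigma(\gamma),\gamma-p\rangle\ge e^{-2t}. \tag{5}$$
The $t$-derivatives of $\delta$ and $\sigma\circ\gamma$ have norm at most $Ce^{-t}$, so $\|\sigma(\gamma(s))-\sigma(\gamma(t))\|\le Ce^{-m}\ell$. By (3), $\sigma$ is $\frac12$-Lipschitz. Extend it to $\mathbb R^4$ with the same constant.

Let $U_0$ and $U_1$ be the open $\frac14$-neighborhoods of $p$ and $\Gamma$ in $K$. They are at distance at least $\frac12$. Choose a $2$-Lipschitz function $\chi:K\to[0,1]$ equal to $1$ on $U_0$ and $0$ on $U_1$, and set
$$T_0x=2x+(1-\chi(x))\sigma(x)-2\chi(x)p.$$
Then $T_0$ is $C$-Lipschitz and $T_0p=0$. For $x,y,z\in K$, write
$$Q(x,y,z)=\langle T_0x-T_0y,z-y\rangle-\|z-y\|^2,$$
$$d(x)=\operatorname{dist}(x,\{p\}\cup\Gamma),\qquad D=\min\{\|x-y\|,\|z-y\|\}.$$
We claim that, for some $C_0$ independent of $\rho$,
$$Q(x,y,z)\ge-C_0\big[(d(x)+d(y))D^2+\|x-z\|^2\big]. \tag{6}$$

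(a) If $x$ and $y$ lie in the same $U_i$, then $T_0x-T_0y=2(x-y)+e$ with $\|e\|\le\frac12\|x-y\|$. Hence
$$Q\ge\tfrac12\|z-y\|^2-\tfrac52\|x-z\|\|z-y\|\ge-4\|x-z\|^2.$$

(b) If $x$ or $y$ lies outside $U_0\cup U_1$, then $d(x)+d(y)\ge\frac14$. Now (6) follows from $Q\ge-C(D+\|x-z\|)^2$.

(c) Suppose that one of $x,y$ lies in $U_0$ and the other in $U_1$. By (4) and (5),
$$Q(\gamma,p,z)=\langle2p+\sigma(\gamma),z-\gamma\rangle+\langle\sigma(\gamma),\gamma-p\rangle-\|z-\gamma\|^2\ge-C\|\gamma-z\|^2,$$
$$Q(p,\gamma,z)=\langle\sigma(\gamma),\gamma-z\rangle\ge e^{-2t}-2e^{-t}\|p-z\|\ge-\|p-z\|^2 .$$
By continuity, these lower bounds hold with any point of $\Gamma$ in place of $\gamma$. Moving $x$ and $y$ to nearest points of $\{p\}\cup\Gamma$ and using Lipschitz continuity, we get $Q\ge-C\|x-z\|^2-C(d(x)+d(y))$. This implies (6), because $D+\|x-z\|\ge\|x-y\|\ge\frac12$ and $d(x)+d(y)\le\frac12$.

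Now define $Tx=T_0x+2C_0d(x)x$. Replacing $T_0$ by $T$ adds to $Q$ the quantity
$$C_0\big[d(x)(\|x-y\|^2-\|x-z\|^2)+d(y)\|z-y\|^2\big]\ge C_0(d(x)+d(y))D^2-2C_0\|x-z\|^2 .$$
By (6), the continuous operator $T$ is partially $(\alpha,1)$-relaxed $I$-monotone with $\alpha=3C_0$. As $\alpha$ does not depend on $\rho$, we may fix $\rho<1/(2\alpha)$.

*The run.* Let $t_{k+1}=t_k^+$ and $z_k=\gamma(t_k)$. With $\delta=\delta(t_k)$ and $\lambda=2-\|\delta\|^2$, we have
$$Tz_k=\lambda z_{k+1}+\delta,\qquad\|Tz_k\|^2=\lambda^2+(1-\lambda\rho)\|\delta\|^2.$$
So $\lambda\le\|Tz_k\|\le2$. The left side of (2) for the pair $(z_k,z_{k+1})$ equals $\frac\rho2(\|Tz_k\|-\lambda)\|v-z_{k+1}\|^2\ge0$. Thus $\{z_k\}$ is a run, and $M=2$.

Since $Tp=0$, the point $p$ solves (1) and $(C_p)$ holds. However, $t_k\to\infty$ and $t_{k+1}-t_k\to0$, so the cluster points of $u_n=z_{3n}$ fill a circle.

## 4 Main Results

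**Theorem 4.1** *Let $\mathcal H$ be finite dimensional, let $T:K_r\to\mathcal H$ be continuous, and let $g$ be a homeomorphism of $K_r$ onto itself. Let $0<\rho<1/(2\alpha)$, and consider a run of Algorithm 3.1 with $M<\infty$. If (1) has a solution and $(C_u)$ holds at every solution $u$, then $\{u_n\}$, $\{w_n\}$ and $\{y_n\}$ converge to one and the same solution of (1).*

*Proof* Put $x_k=g(z_k)$, $F=T\circ g^{-1}$ and
$$\Phi(a,b,v)=\langle Fa,v-b\rangle+\frac{\|Fa\|}{2r}\|v-b\|^2 .$$
Then $g^{-1}(p)$ solves (1) iff $\Phi(p,p,\cdot)\ge0$ on $K_r$, and the algorithm reads
$$\langle x_k-x_{k+1},v-x_{k+1}\rangle\le\rho\,\Phi(x_k,x_{k+1},v),\quad\forall v\in K_r. \tag{7}$$
Let $u$ be any solution and $p=g(u)$. Adding $\Phi(p,p,x_{k+1})\ge0$ and applying $(C_u)$, we get
$$\Phi(x_k,x_{k+1},p)\le\frac{\|Fx_k\|+\|Fp\|}{2r}\|x_{k+1}-p\|^2-\langle Fx_k-Fp,x_{k+1}-p\rangle\le\alpha\|x_k-x_{k+1}\|^2. \tag{8}$$
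Hence, by (7) with $v=p$,
$$\|x_k-p\|^2-\|x_{k+1}-p\|^2=\|x_k-x_{k+1}\|^2-2\langle x_k-x_{k+1},p-x_{k+1}\rangle\ge(1-2\alpha\rho)\|x_k-x_{k+1}\|^2. \tag{9}$$
So $\|x_k-p\|$ is nonincreasing. Therefore $\{x_k\}$ has a cluster point $q\in K_r$, and the left side of (9) tends to zero, which gives $x_k-x_{k+1}\to0$. Passing to the limit in (7) along a subsequence tending to $q$ yields $\Phi(q,q,\cdot)\ge0$.

Thus $g^{-1}(q)$ is a solution, and (9) applies with $p=q$. The sequence $\|x_k-q\|$ is nonincreasing and has a subsequence tending to zero. Hence $x_k\to q$ and $z_k\to g^{-1}(q)$. □

**Remark 4.1** The proof uses $(C_u)$ at only two points: one arbitrary solution and one cluster point of the run. These are the two uses made in [5]. The only property of $K_r$ that enters is closedness.

A term was discarded in (8). Keeping it gives an estimate that requires only one solution, and neither compactness nor continuity.

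**Proposition 4.1** *Let $\mathcal H$ be any real Hilbert space, let $r<\infty$, let $g:K_r\to K_r$ be a bijection, and let $0<\rho<1/(2\alpha)$. Consider a run with $M<\infty$. If $(C_u)$ holds at a solution $u$, then*
$$\|g(z_k)-g(u)\|^2\le\|g(z_0)-g(u)\|^2\prod_{j<k}\Big(1+\frac\rho r\big(M-\|Tz_j\|\big)\Big)^{-1}.$$
*In particular, $g(z_k)\to g(u)$ if $\sum_j(M-\|Tz_j\|)=\infty$, and the convergence is R-linear if $\limsup_j\|Tz_j\|<M$.*

*Proof* By $(C_u)$, the last member of (8) can be lowered by $\frac1{2r}(M-\|Fx_k\|)\|x_{k+1}-p\|^2$. The computation in (9) then gives
$$\Big(1+\frac\rho r(M-\|Fx_k\|)\Big)\|x_{k+1}-p\|^2\le\|x_k-p\|^2,$$
and induction on $k$ finishes the proof. □

## 5 Summary and Conclusion

Once the three stages are read as the single recursion (7), the convergence theorem of [5] follows from the estimate (9), applied at a given solution and then at a cluster point. The theorem is proved with $g$ a homeomorphism and with the monotonicity condition imposed at every solution. Examples 3.1 and 3.2 show that these hypotheses cannot be weakened to a continuous bijection and to a single solution, respectively.
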